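# RATE EXPONENTS FOR HÖLDER CLASSES UNDER SEMIALGEBRAIC DESIGNS: EXISTENCE, RATIONALITY AND COMPUTABILITY

Claude

*Autonomous unpublished manuscript*

> A value or derivative of a vector-valued Hölder function is to be estimated at a point. Each observation is a linear combination of the components of the function at one location, plus Gaussian noise. The design is known, bounded and semialgebraic, and may be arbitrarily degenerate. We show that the minimax mean squared error is $n^{-r}$ up to a power of $\log n$, where $r$ is a piecewise rational function of the smoothness with rational coefficients. An algorithm finds $r$ when the problem is specified by rational numbers. If an observation may involve two locations, no algorithm can even decide whether the rate is parametric.

**1. Introduction.** Let $f:R^d\to R^q$ be an unknown function in a Hölder ball $\mathscr F$ of smoothness $s$, and let $T(f)$ be a value or a derivative of one of its components at a point. We observe

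$$y_j=\langle V_j,f(X_j)\rangle+z_j,\qquad j=1,\dots,n,\tag{1}$$

together with the pairs $(X_j,V_j)$, which are i.i.d. from a known design. The $z_j$ are i.i.d. $N(0,1)$, independent of the design points. For $q=1$ and $V_j=1$ this is nonparametric regression. For $q>1$ it is the varying coefficient model, which contains treatment effect and discontinuity designs. Let $R(n)$ be the minimax mean squared error for $T$ over $\mathscr F$. In regression with a regular design, a derivative of order $i$ has $R(n)\asymp n^{-r}$ with $r=2(s-i)/(2s+d)$ [Stone (1980)].

Donoho and Low (1992) asked what determines such an exponent and how it can be calculated. They showed that when the functional, the norm of the signal and the smoothness constraint scale under dilation with exponents $s_0,s_1,s_2$, then $r=(s_0-s_2)/(s_1-s_2)$. For other problems they proposed to seek an asymptotically equivalent problem which does scale, for instance by replacing a domain with its tangent cone.

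Degenerate designs have since been treated family by family. Hall, Marron, Neumann and Titterington (1997) and Gaïffas (2005) allow a vanishing density on the line, Bickel and Li (2007) a design on a manifold, and Bertin, Klutchnikoff and Ouimet (2025) a pinched domain. Bertin and Klutchnikoff (2026) estimate the value of a density on a singular domain. They obtain $r=2s/(2s+a)$ when the part of the domain within distance $h$ has volume of order $h^a$ and a polynomial inequality holds. They also exhibit domains with logarithmic and with oscillating risks, so a general theory of exponents needs some restriction on the geometry.

In these results the exponent is read off from the mass of small balls, and it is a ratio of linear functions of $s$. Neither feature is general. Section 5 gives a model (1), with $X_j$ uniform on a cube, whose exponent for $s\le1$ is

$$r=\frac{2s^d}{(3s+1)(s+1)^{d-1}-s^d}.\tag{2}$$

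At any given $n$, the risk is determined up to a constant by a convex program [Donoho (1994), Armstrong and Kolesár (2018)]. This does not tell us whether an exponent exists, or what kind of number it is.

In this paper we answer both questions of Donoho and Low for model (1) under every bounded semialgebraic design, that is, one described by finitely many polynomial inequalities. The design may have cusps, tangent branches, pieces of different dimensions, vanishing densities and collinear regressors. Section 4 shows that there is always an exponent $r$ with

$$c\,(n\log^N n)^{-r}\le R(n)\le C\,n^{-r}$$

for large $n$, where $N$ depends only on the dimensions and on $\lceil s\rceil$. The exponent is a piecewise rational function of $s$ with rational coefficients, and it is computable when the data of the problem are rational. To our knowledge, even its existence is new in this generality.

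The reason is given in Section 3. Nearly optimal estimates are obtained by averaging one finite difference formula whose nodes move along semialgebraic maps of bounded complexity. These maps take the place of dilations, and they form a finite-dimensional family. Section 6 shows that the form of the observations matters. If they involve derivatives, $r$ can be irrational at rational $s$. If they involve two locations, it cannot be computed.

The proof, in Section 7, rests on the finiteness principle of Fefferman (2005) and on coverings by logarithmically many analytic charts. Such coverings go back to Yomdin; see Binyamini and Novikov (2019) and Cluckers, Friedland and Yomdin (2019). For singular parametric models, rational exponents are known from the work of Watanabe (2009).

Our results have limitations. We treat Hölder classes only, we do not identify the power of the logarithm, and the algorithm is not efficient.

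**2. The optimization problem.** Write $s=m+\alpha$ with $m\ge0$ an integer and $0<\alpha\le1$. Let $\|f\|_s$ be the largest of the supremum norms of $D^\beta f$, $|\beta|\le m$, and the $\alpha$-Hölder seminorms of $D^\beta f$, $|\beta|=m$, over $R^d$. Put $\mathscr F=\{f:\|f\|_s\le1\}$ and $U=(0,1)^p$. We work mainly with the white noise model

$$Y(du)=(Kf)(u)\,du+\varepsilon W(du),\qquad u\in U,\tag{3}$$

whose minimax mean squared error we call $R^*(\varepsilon)$.

DEFINITION 1. A set is *semialgebraic of complexity at most $M$* if it is a Boolean combination of at most $M$ polynomial inequalities of degree at most $M$. The same terms apply to a map through its graph.

We use the following standard facts [Basu, Pollack and Roy (2006)]. A set defined by a fixed first-order formula from sets of bounded complexity has bounded complexity. So do its connected components, and their number is bounded. A map of bounded complexity has a section of bounded complexity over its image, and its discontinuity set has empty interior. All these bounds are computable.

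DEFINITION 2. Model (3) is a *semialgebraic one-point experiment* if

$$(Kf)(u)=\langle v(u),f(x(u))\rangle,\qquad T(f)=\sum_{|\beta|\le m}\langle a_\beta,D^\beta f(x_0)\rangle,$$

where $x:U\to R^d$ and $v:U\to R^q$ are bounded semialgebraic maps and $T\ne0$.

Similarly, the design in (1) is *semialgebraic* if $(X_j,V_j)=(x(U_j),v_0(U_j))$, where $U_j$ has density $g$ on $U$, and $x,v_0,g$ are bounded and semialgebraic. We associate with it the experiment with $v=g^{1/2}v_0$. No continuity or rank condition is imposed. Thus $g$ may be a multiple of the indicator of a singular domain, and $x$ may send different parts of $U$ to points, curves and surfaces. Since the design is known, we may treat the $U_j$ as observed.

Both risks are governed by

$$\omega(\varepsilon)=\sup\{T(f):\|f\|_s\le1,\ \|Kf\|_2\le\varepsilon\}.$$

The next lemma is in essence due to Donoho and Liu (1991) and Donoho (1994).

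LEMMA 1. *For bounded linear $K$ and $T$, $R^*(\varepsilon)\asymp\omega(\varepsilon)^2$. For a semialgebraic design, $R(n)\asymp\omega(n^{-1/2})^2$.*

PROOF. If $f$ is feasible, the Kullback–Leibler divergence between the laws under $f$ and $-f$ is at most 2 in either model. The two-point bound gives the lower bounds. Next, $\omega(\varepsilon)$ is the norm of $T$ with respect to $\max(\|f\|_s,\|Kf\|_2/\varepsilon)$. By the Hahn–Banach theorem,

$$\omega(\varepsilon)=\min_{\psi\in L_2}\Big\{\sup_{\mathscr F}\Big|T(f)-\int\psi\,Kf\Big|+\varepsilon\|\psi\|_2\Big\}.\tag{4}$$

The estimates $\int\psi\,dY$ and $n^{-1}\sum y_j\psi(U_j)g(U_j)^{-1/2}$ have mean $\int\psi\,Kf$. Their variances are at most $\varepsilon^2\|\psi\|_2^2$ and $C\|\psi\|_2^2/n$. □

Since $T\neq0$, we have $c\varepsilon\le\omega(\varepsilon)\le C$ for $\varepsilon\le1$.

**3. Moving stencils.** Let $\mathscr P$ be the space of polynomial maps $R^d\to R^q$ of degree at most $m$, and let $J_xf$ be the Taylor polynomial of $f$ at $x$. Fix nodes $u_1,\dots,u_k\in U$ and put $x_i=x(u_i)$. A *field* is an element $\mathbf P=(P_0,\dots,P_k)$ of $\mathscr P^{k+1}$; we think of $P_i$ as a candidate for $J_{x_i}f$.

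On fields we have the linear functionals $T(\mathbf P)=T(P_0)$ and $K_i(\mathbf P)=\langle v(u_i),P_i(x_i)\rangle$. Smoothness is expressed by a further finite list of functionals $A_l$, each with a tolerance $\rho_l$. For $0\le i,j\le k$ and $|\beta|\le m$, these are

- the components of $D^\beta P_i(x_i)$, with tolerance 1;
- the components of $D^\beta(P_i-P_j)(x_i)$, with tolerance $|x_i-x_j|^{s-|\beta|}$.

By Taylor's theorem, the field of any $f\in\mathscr F$ satisfies $|A_l|\le C\rho_l$. Conversely, by Whitney's extension theorem [Stein (1970), Chapter VI], a field with $|A_l|\le\rho_l$ for all $l$ is the field of some $f$ with $\|f\|_s\le C$.

DEFINITION 3. A *stencil* consists of nodes $u_1,\dots,u_k$ and coefficients $w_i,c_l$ such that, as functionals on fields,

$$T=\sum_i w_iK_i+\sum_l c_lA_l.$$

Its *bias bound* is $b=\sum_l|c_l|\rho_l$.

A stencil is thus a finite difference formula together with a certificate of its accuracy:

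$$\Big|T(f)-\sum_iw_i\,(Kf)(u_i)\Big|\le Cb,\qquad f\in\mathscr F.\tag{5}$$

To average out the noise we let the nodes move.

DEFINITION 4. A *moving stencil* is a semialgebraic map $\xi\mapsto(u(\xi),w(\xi),c(\xi))$ from $U$ into the set of stencils, such that each $u_i(\cdot)$ is $C^1$ and

$$B=\sup_\xi b(\xi),\qquad \Gamma=\max_i\sup_\xi\frac{w_i(\xi)^2}{|\det Du_i(\xi)|}$$

are finite. Here and below $0/0=0$.

For the uniform design and $T(f)=D^\beta f(x_0)$, one takes $u_i(\xi)=x_0+h(\xi_i+\xi)$ with suitable fixed $\xi_i$. Then $B=O(h^{s-|\beta|})$ and $\Gamma=O(h^{-2|\beta|-d})$, which is the familiar dilation of a kernel. In general each node has its own nonlinear change of variables.

A moving stencil of complexity at most $M$ defines the kernel

$$\psi(u)=\sum_i\ \sum_{\xi:\,u_i(\xi)=u}\frac{w_i(\xi)}{|\det Du_i(\xi)|},$$

where the inner sum is over preimages with nonzero determinant. These are isolated, so their number is bounded in terms of $M$ and the dimensions. Also $w_i=0$ where the determinant vanishes. Cauchy–Schwarz and a change of variables give

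$$\|\psi\|_2^2\le C\Gamma,\qquad \int\psi\,Kf=\int_U\sum_iw_i(\xi)(Kf)(u_i(\xi))\,d\xi.$$

Define

$$\Omega(\varepsilon)=\inf\{B+\varepsilon\Gamma^{1/2}\},\tag{6}$$

the infimum being over moving stencils with $k$ nodes and complexity at most $M$. From (4) and (5) we obtain the following.

LEMMA 2. *For every $k$ and $M$ there is $C$, not depending on $T$, with $\omega(\varepsilon)\le C\,\Omega(\varepsilon)$ for all $\varepsilon>0$.*

The central fact of this paper is a converse in which $k$ and $M$ stay fixed as $\varepsilon\to0$.

THEOREM 1. *Consider a semialgebraic one-point experiment. There are an integer $k$, computable from $d,q,m$, and an integer $M$, computable from $d,q,p,m$ and the complexity of $x$ and $v$, such that with $N=kp$,*

$$C^{-1}\,\Omega\big(\varepsilon\log^{-N/2}(1/\varepsilon)\big)\le\omega(\varepsilon)\le C\,\Omega(\varepsilon),\qquad0<\varepsilon\le1/3.$$

*The constant $C$ does not depend on $\varepsilon$, $x_0$ or the $a_\beta$.*

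The proof is given in Section 7.

**4. Rate exponents.** Maps of complexity at most $M$ are parametrized by finitely many Boolean formulas and finitely many real coefficients. Being a moving stencil is a first-order condition on these coefficients. Hence $\Omega$ is defined by a first-order formula over the reals which uses only arithmetic and the power $y\mapsto y^\alpha$. The power enters only through the tolerances, and the formula is the same for all $\alpha\in(0,1]$.

We need two facts about such formulas.

(F1) Let $G(\theta,\varepsilon)>0$ be first-order definable from arithmetic, real constants and $y\mapsto y^\alpha$. Then for each $\theta$ we have $G(\theta,\varepsilon)\sim c\,\varepsilon^r$ as $\varepsilon\to0$, with $c>0$ and $r$ in the field $\mathbb Q(\alpha)$. As $\theta$ varies, $r$ takes finitely many values [Miller (1994), van den Dries and Miller (1996)].

(F2) A function on an interval which is first-order definable from arithmetic, real constants and the exponential is analytic off a finite set [Wilkie (1996), van den Dries and Miller (1994)].

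THEOREM 2. *For every semialgebraic one-point experiment there is $r\in[0,1]$ such that, for small $\varepsilon$,*

$$c\,\varepsilon^{2r}\log^{-Nr}(1/\varepsilon)\le R^*(\varepsilon)\le C\varepsilon^{2r}.$$

*For model (1) with a semialgebraic design, $c\,(n\log^Nn)^{-r}\le R(n)\le Cn^{-r}$ for large $n$. Moreover:*

(a) *The range $m<s\le m+1$ splits into finitely many points and intervals, on each of which $r$ is a rational function of $s$ with rational coefficients. In particular, $r$ is rational when $s$ is.*

(b) *For fixed $d,q,p,s$ and a fixed bound on the complexity of $x$ and $v$, only finitely many values of $r$ occur.*

(c) *There is an algorithm which returns $r$, given a rational $s$ and a description of $x$, $v$ and $T$ with rational coefficients.*

PROOF. By Theorem 1, $\Omega$ is positive and finite near zero. By (F1), $\Omega(\varepsilon)\sim c\varepsilon^r$ with $r\in\mathbb Q(s)$. Theorem 1 and Lemma 1 give the risk bounds, and $c\varepsilon\le\omega(\varepsilon)\le C$ gives $0\le r\le1$.

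For (a), regard $\alpha$ as a variable. Since $k$ and $M$ do not depend on it, $r(s)=\lim\log\Omega(\varepsilon)/\log\varepsilon$ is definable from the exponential. By (F2) it is analytic off a finite set. At each $s$ it agrees with one of the countably many rational functions over $\mathbb Q$. On an interval of analyticity it therefore agrees with one of them at uncountably many points, and hence throughout.

For (b), apply (F1) with $\theta$ the list of coefficients describing $x$, $v$ and $T$.

For (c), the power $y^\alpha$ is now semialgebraic. As $k$ and $M$ are computable, the formula for $\Omega$ can be written down. For each rational $r$ in turn, use Tarski's procedure to decide whether $\Omega(\varepsilon)/\varepsilon^r$ has a positive finite limit. By (a) the search ends. □

Part (a) holds even if the design is described by transcendental numbers. Because Theorem 1 is uniform in the target, we can also recover a whole function in supremum norm.

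THEOREM 3. *Consider a semialgebraic one-point experiment and a nonempty bounded semialgebraic set $\Theta\subset R^d$. Let $T_\theta$ be $T$ with $x_0$ replaced by $\theta$. There is $r\in[0,1]$ such that, for small $\varepsilon$,*

$$c\,\varepsilon^{2r}\log^{-Nr}(1/\varepsilon)\le\inf_{\hat T}\sup_{\mathscr F}E\sup_{\theta\in\Theta}|\hat T_\theta-T_\theta(f)|^2\le C\varepsilon^{2r}\log^r(1/\varepsilon).$$

*This exponent has property* (a). *It has property* (c) *if $\Theta$ is also described with rational coefficients.*

PROOF. Let $\Omega_\theta$ be the function (6) for $T_\theta$. Then $\Omega_*=\sup_\theta\Omega_\theta$ is again first-order definable, so the preceding proof gives it an exponent $r$ with the stated properties. The lower bound follows from the pointwise lower bounds.

For the upper bound, put $L=\log(1/\varepsilon)$ and take an $\varepsilon^{1/\alpha}$-net in $\Theta$ with $O(\varepsilon^{-d/\alpha})$ points. At each of them use a moving stencil with $B+\varepsilon L^{1/2}\Gamma^{1/2}\le2\Omega_*(\varepsilon L^{1/2})$. By the Gaussian maximal inequality, the expected maximal squared error on the net is $O(\Omega_*(\varepsilon L^{1/2})^2)$. Passing to the nearest net point changes $T_\theta(f)$ by $O(\varepsilon)$. □

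**5. Applications.** Theorem 2 covers regression at any boundary point of any bounded semialgebraic domain, whether or not its tangent cone degenerates. We give three further examples.

*5.1. Deconvolution from incomplete data.* Suppose that a scalar $f$ is blurred by the kernel with Fourier transform $(1+|\lambda|^2)^{-j}$, for an integer $j\ge1$, and that the blurred function $F$ is sampled under a semialgebraic design. If $s$ is not an integer, $f\mapsto F$ is an isomorphism between the Hölder spaces of orders $s$ and $s+2j$ [Stein (1970), Chapter V]. Also $f(x_0)=((1-\Delta)^jF)(x_0)$. This is a one-point experiment for $F$, so Theorems 2 and 3 apply.

*5.2. Weak discontinuities.* Let $x$ be uniform on $(-1,1)^d$, let $q=d$, and define

$$\mu_1=f_1,\qquad\mu_{i+1}=f_{i+1}+x_i1\{x_{i+1}>0\}\mu_i,\qquad Kf=\mu_d,\qquad T(f)=f_1(0).$$

In this subsection $x_i$ denotes a coordinate. For $d=2$ this is a boundary discontinuity design [compare Cattaneo, Titiunik and Yu (2025)] with baseline $f_2$ and treatment effect $f_1$, in which the jump in dose vanishes at the target. We show that $\omega(\varepsilon)\asymp\varepsilon^r$ with $r$ given by (2), for all $s$ if $d=2$ and for $s\le1$ in general.

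For small $h_1$, define $h_2,\dots,h_d$ by $h_{i+1}^s=h_i^{s+1}$, and put $\varepsilon=h_d^s(h_1\cdots h_d)^{1/2}$. Summing a geometric series gives $h_1^s=\varepsilon^r$.

For the upper bound, take a bounded $G$ supported on $[1,2]$ with $\int G(y)y^l\,dy=1\{l=0\}$ for $0\le l\le m$. Integrate $\mu_i$ in $x_i$ against $\operatorname{sign}(x_i)G(|x_i|/h_i)/h_i$, and divide by $x_{i-1}$. When $|x_{i-1}|\ge h_{i-1}$, this returns $\mu_{i-1}$ at $x_i=0$ with error $O(h_i^s/h_{i-1})=O(h_{i-1}^s)$. The same is true if $\mu_i$ already carries an error $O(h_i^s)$. Do this for $i=d,\dots,2$, and then integrate against $G(x_1/h_1)/h_1$. The resulting kernel has bias $O(h_1^s)$ and norm of order

$$(h_1\cdots h_{d-1})^{-1}(h_1\cdots h_d)^{-1/2}=h_1^s/\varepsilon.$$

By (4), $\omega(\varepsilon)\le Ch_1^s$.

For the lower bound, let $\chi$ be smooth and supported in the unit ball, with $\chi(0)=1$. Let $H$ be smooth and equal to $1_{(0,\infty)}$ outside $[-1,1]$, and put $S=1_{(0,\infty)}-H$. Define

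$$f_1=h_1^s\chi(x/h_1),\qquad f_{i+1}=-x_iH(x_{i+1}/h_{i+1})\mu_i.$$

Then $\mu_{i+1}=x_iS(x_{i+1}/h_{i+1})\mu_i$. Hence $\mu_d=O(h_d^s)$, and $\mu_d$ vanishes unless $|x_i|\le h_i$ for all $i$, so $\|Kf\|_2\le C\varepsilon$. As $yS(y)$ is Lipschitz, $h_i^{-s}f_i$ is bounded and has Lipschitz constant $O(1/h_i)$. This gives $\|f\|_s\le C$ for $s\le1$. If $d=2$, the derivatives of $f_i$ of each order $l$ are $O(h_i^{s-l})$, and $\|f\|_s\le C$ for every $s$. Thus $\omega(\varepsilon)\ge ch_1^s$.

The rational functions in Theorem 2 can therefore have any degree. At $s=1$ we get $r=2/(2^{d+1}-1)$, which is exponentially small in the dimension.

*5.3. Logarithms.* Let $d=q=1$, $x(u)=u_1u_2$, $v=1$, $T(f)=f(0)$ and $s\le1$. The interval $[0,h]$ has design mass of order $h\log(1/h)$. A local average and a bump of width $h$ show that $\omega(\varepsilon)\asymp h^s$ when $\varepsilon^2=h^{2s+1}\log(1/h)$. Hence $R(n)\asymp(n\log n)^{-2s/(2s+1)}$, and the logarithmic factor in Theorem 2 cannot be dropped.

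**6. Other operators $K$.** It is not enough for $K$ to have an algebraic description.

*6.1. An irrational exponent.* Let $Kf=x^2f''+xf'-2f$ on $(0,1)$, with $T(f)=f(1)$ and $s>2$. We show that

$$\omega(\varepsilon)\asymp\varepsilon^r,\qquad r=\frac{s-\sqrt2}{s+1/2}.$$

Put $\lambda=\sqrt2$ and $\varepsilon=h^{s+1/2}$. The function $h^{s-\lambda}x^\lambda$ is annihilated by $K$. Multiply it by a smooth cutoff which rises from 0 to 1 on $[h,2h]$ and returns to 0 on $[2,3]$. The product has $\|f\|_s\le C$ and $\|Kf\|_2\le C\varepsilon$, which gives the lower bound.

Conversely, let $f$ be feasible. On $(0,h)$ we have $K(f-J_0f)=O(h^s)$, and $K$ multiplies $x^l$ by $l^2-2\ne0$. Equivalence of norms on polynomials then gives $|f(h)|+h|f'(h)|\le Ch^s$. The functions $g_\pm=xf'\pm\lambda f$ satisfy $(x^{\mp\lambda}g_\pm)'=x^{\mp\lambda-1}Kf$. Integrating from $h$ to 1 gives $|g_\pm(1)|\le Ch^{s-\lambda}$, and the same bound follows for $f(1)$.

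*6.2. Undecidability.* Call (3) a *two-point experiment* if $d=p=2$, $q=1$, $T(f)=f(x_0)$ with $x_0$ rational, and

$$(Kf)(u)=v(u)f(x(u))+v'(u)f(x'(u)).$$

Here $U$ is split into finitely many rational rectangles, on each of which $v,v'$ are rational constants and $x,x'$ are affine with rational coefficients.

THEOREM 4. *Fix $s>0$. No algorithm distinguishes the two-point experiments with $R^*(\varepsilon)\asymp\varepsilon^2$ from those with $R^*(\varepsilon)\ge c\,\varepsilon^{4s/(2s+1)}$ as $\varepsilon\to0$.*

PROOF. It is undecidable whether a two-counter machine halts when started with empty counters [Minsky (1967)]. We simulate the machine by a piecewise affine map, an idea due to Moore (1990) and Koiran, Cosnard and Garzon (1994).

Let the states be $1,\dots,n$, with 1 initial and $n$ halting. To state $i$ and counters $c_1,c_2$ assign the cell

$$\{(i+2^{-c_1}y_1,\ 2^{-c_2}y_2):y\in(1/2,1]^2\}.$$

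The cells of state $i$ tile a unit square $S_i$. Incrementing, decrementing and testing a counter correspond to halving, doubling and comparison with $1/2$. One step of the machine is therefore a piecewise affine map $\Phi$, with finitely many pieces, which preserves $y$.

Let $Z$ be the part of the initial cell with $y\in[5/8,7/8]^2$, and let $x_0$ be its center. On separate rectangles of $U$ we observe

- $f(x)-f(\Phi x)$ for $x\in S_i$, $i<n$;
- $f(x)$ for $x\in S_n$;
- $f(x_0)-f(x)$ for $x\in Z$.

If the machine halts after $j$ steps, then for $x\in Z$,

$$f(x_0)=[f(x_0)-f(x)]+\sum_{l<j}[f(\Phi^lx)-f(\Phi^{l+1}x)]+f(\Phi^jx).$$

Averaging over $Z$ gives $|T(f)|\le C\|Kf\|_2$, so $\omega(\varepsilon)\asymp\varepsilon$.

Suppose that it does not halt. Let $\chi$ be smooth, supported in $(1/2,1)^2$ and equal to 1 on $[5/8,7/8]^2$. Given $j$, set $f=2^{-js}\chi(y)$ on each cell which has $c_1,c_2\le j$ and from which the machine never halts, and set $f=0$ elsewhere. Then $\|f\|_s\le C$ and $T(f)=2^{-js}$. The signal vanishes except on cells with $\max(c_1,c_2)\ge j$, whose total area is $O(2^{-j})$. Hence $\|Kf\|_2\le C2^{-j(s+1/2)}$, and $\omega(\varepsilon)\ge c\,\varepsilon^{2s/(2s+1)}$. Apply Lemma 1. □

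**7. Proofs.** It remains to prove the first inequality of Theorem 1. We cover most of $U^k$ by logarithmically many boxes. On each box, a stencil either has large bias or has a node confined to a set of small measure, since otherwise it would give too good a moving stencil. We then construct a function $f$ whose signal is essentially carried by these small sets. The argument is modeled on the duality between matchings and covers, and on the modulus of a family of measures of Fuglede (1957).

*7.1. From stencils to functions.* We use the following case of the main theorem of Fefferman (2005).

FINITENESS PRINCIPLE. *Fix integers $d',m'\ge1$. There are $k^\#$ and $C$, depending only on $d'$ and $m'$, with the following property. Let each point $z$ of a finite set in $R^{d'}$ carry a real polynomial $Q_z$ of degree at most $m'$ and a closed symmetric convex set $\Sigma_z$ of such polynomials. Assume that $J_z(QQ')\in\Sigma_z$ whenever $Q\in\Sigma_z$ and $|Q'(z)|\le1$. Suppose that for every subset of at most $k^\#$ points there is $F$ with $\|F\|_{m'+\alpha}\le C_1$ and $J_zF-Q_z\in\Sigma_z$ on that subset. Then there is $F$ with $\|F\|_{m'+\alpha}\le CC_1$ and $J_zF-Q_z\in C\Sigma_z$ at all the points.*

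Here $J_z$ has order $m'$. The assumption on products implies Fefferman's Whitney convexity, with constant 1. By Shvartsman (2008), one may take $k^\#=2^{\binom{d'+m'}{m'}}$. We use $d'=d+q$ and $m'=m+1$, and set

$$k_1=(\dim\mathscr P+1)k^\#,\qquad k=q(k_1+1)+1.$$

A *type* is a subset $\tau$ of the list $K_1,\dots,K_k,A_1,A_2,\dots$. A stencil is *basic of type $\tau$* if the functionals in $\tau$ are linearly independent and all other functionals have coefficient zero. Given the nodes, there is at most one basic stencil of each type.

LEMMA 3. *Let $E\subset U$ be a finite set of at least $k$ points, let $\sigma:E\to[0,\infty)$, and let $t>0$. Suppose that every basic stencil with distinct nodes in $E$ satisfies*

$$b+\sum_i|w_i|\sigma(u_i)\ge t.\tag{7}$$

*Then there is $f$ with $\|f\|_s\le C$, $T(f)=t$ and $|Kf|\le C\sigma$ on $E$, where $C$ depends only on $d,q,s$.*

PROOF. Fix $k$ distinct nodes. By linear programming duality, the maximum of $T(\mathbf P)$ subject to $|A_l(\mathbf P)|\le\rho_l$ and $|K_i(\mathbf P)|\le\sigma(u_i)$ equals the minimum of the left side of (7) over stencils with these nodes. The minimum is attained at a basic stencil, so it is at least $t$. Scale the maximizing field and apply Whitney's theorem. We find that any $k$ of the constraints $|(Kf)(u)|\le\sigma(u)$, $u\in E$, can be met within the convex set

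$$\mathscr G=\{f:\|f\|_s\le C_0,\ T(f)=t\}.$$

For $X\subset x(E)$, let $\mathscr G(X)$ consist of those $f\in\mathscr G$ which meet the constraints for all $u\in E$ with $x(u)\in X\cup\{x_0\}$. If $\#X\le k_1$, these constraints involve only the values of $f$ on $X\cup\{x_0\}$, which lie in a space of dimension at most $k-1$. By Helly's theorem, $\mathscr G(X)$ is nonempty. Consequently any $\dim\mathscr P+1$ of the convex sets $J_{x_0}\mathscr G(X)$, $\#X\le k^\#$, have a common point. By Helly's theorem again, all of them contain some $P_0$.

We now pass to scalar functions of $(x,y)\in R^{d+q}$, by a device of Fefferman and Luli (2014). At $z=(x_0,0)$ take $Q_z=\langle y,P_0(\cdot)\rangle$ and $\Sigma_z=\{0\}$. At $z=(x,0)$ with $x\in x(E)\setminus\{x_0\}$, take $Q_z=0$ and

$$\Sigma_z=\{Q:\ Q(z)=0,\ \ |\langle v(u),\nabla_yQ(z)\rangle|\le\sigma(u)\text{ for all }u\in E\text{ with }x(u)=x\}.$$

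The assumption on products holds, because $\nabla_y(QQ')(z)=Q'(z)\nabla_yQ(z)$ when $Q(z)=0$.

Given $X$ with $\#X\le k^\#$, choose $f\in\mathscr G(X)$ with $J_{x_0}f=P_0$. Attach the polynomial $\langle y,J_xf(\cdot)\rangle$ to $(x,0)$ for each $x\in X\cup\{x_0\}$. On $y=0$, only derivatives of order exactly one in $y$ survive. Whitney's conditions of order $s+1$ for these polynomials thus reduce to those of order $s$ for $f$. They therefore extend to a function of norm at most $C_1$, which verifies the hypothesis of the finiteness principle.

Let $F$ be the function which the principle provides, and put $f=\nabla_yF(\cdot,0)$. Then $\|f\|_s\le C$ and $J_{x_0}f=P_0$, so $T(f)=t$. The constraints with $x(u)=x_0$ hold by the choice of $P_0$, and the others hold with $C\sigma$ in place of $\sigma$. □

*7.2. Charts.* Let $\Delta_a=\{\zeta\in\mathbb C^N:\max_j|\zeta_j|<a\}$ and $I=[-1,1]^N$. A *chart* is a holomorphic map $\varphi:\Delta_2\to\mathbb C^N$ which is real at real points and has a semialgebraic graph. Its *box* is $\varphi(I)$. In this subsection, constants depend only on the dimensions and on the number and complexity of the given functions.

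The first lemma is a form of the Bernstein inequality for algebraic functions; compare Roytwarf and Yomdin (1997).

LEMMA 4. *As $g$ ranges over the nonzero holomorphic functions on $\Delta_2$ of complexity at most $M_0$, the functions $g/\max_{\bar\Delta_1}|g|$ form a locally bounded family. If $g$ has no zeros, then $|g(\zeta)/g(\zeta')-1|\le C|\zeta-\zeta'|$ on $\bar\Delta_{3/2}$.*

PROOF. On a complex line through 0, $g$ is either constant or takes each value at most $n_0$ times, with $n_0$ bounded. Cartwright's theorem [Hayman (1994), Chapter 2] says that an $n_0$-valent function $\sum a_j\lambda^j$ on the unit disc is bounded by $C(n_0)\max_{j\le n_0}|a_j|\,(1-|\lambda|)^{-2n_0}$. Cauchy's estimates for the $a_j$ give the first claim.

By the theorems of Montel and Hurwitz, the normalized zero-free functions have a compact closure consisting of zero-free functions. On $\bar\Delta_{3/2}$ they are therefore uniformly Lipschitz and uniformly bounded away from zero. □

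To *subdivide* a chart is to replace it by the charts $\varphi(\zeta_0+\kappa\zeta)$, where $\kappa\le1/4$ and the cubes $\zeta_0+\kappa I$ tile $I$. By Lemma 4, a subdivision into boundedly many charts makes the relative variation of given zero-free functions on $\Delta_2$ at most $1/10$. The complexity bound for the new charts does not depend on $\kappa$.

The next lemma is close to the covering theorems cited in Section 1. We prove it because we need computable control of the complexity.

LEMMA 5. *Let finitely many semialgebraic functions on $(0,1)^N$ be given, and let $0<\delta<1/2$. There are at most $C\log^N(1/\delta)$ charts whose boxes lie in $(0,1)^N$ and cover all of it but a set of measure at most $\delta$, such that each given function $g$ satisfies $\sup|g|\le2\inf|g|$ on each box. The complexity of the charts has a bound computable from $N$ and the number and complexity of the functions.*

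PROOF. For a nonzero real polynomial $H(z,y)$, with $y$ scalar, let $\tilde H$ be the square-free part of $yH$. Let $H^\circ(z)$ be the product of the leading coefficient and the discriminant of $\tilde H$ in $y$. This is a nonzero polynomial.

Suppose that $H^\circ\circ\varphi$ has no zeros, for a chart $\varphi$. Since $\Delta_2$ is simply connected, the roots of $\tilde H(\varphi(\zeta),\cdot)$ are holomorphic functions $y_j(\zeta)$ with zero-free differences, and one of them is 0. Their graphs are connected components of a set of bounded complexity. The function $y_j^*(\zeta)=\overline{y_j(\bar\zeta)}$ is again one of the roots.

*Step 1.* We claim that for a nonzero real polynomial $H$ in $N$ variables there are $O(\log^N(1/\delta))$ charts, with $H\circ\varphi$ zero-free on $\Delta_2$, whose boxes cover $[0,1]^N$ up to measure $O(\delta)$. The case $N=0$ is trivial.

Write the variables as $(z,y)$ with $z\in R^{N-1}$, and apply the induction hypothesis to $H^\circ$. Subdivide so that, on each resulting chart $\varphi$, all differences of distinct roots have relative variation at most $1/10$. Put $\gamma_j=(y_j+y_j^*)/2$, which is the real part of $y_j$ at real points. For each $j$ and each $\eta=\pm(1.1)^{-i}$ with $i\ge0$ an integer and $|\eta|\ge\delta/2$, consider the chart

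$$(\zeta,\zeta_N)\mapsto(\varphi(\zeta),Y),\qquad Y=\gamma_j(\zeta)+\eta+|\eta|\zeta_N/10.$$

Retain it if, at some point $(\zeta',\zeta_N')\in I$, the root $y_j(\zeta')$ is a nearest root to the corresponding value $Y'$.

For a retained chart put $e_l=|Y'-y_l(\zeta')|$. Then $e_l\ge e_j\ge0.9|\eta|$ for all $l$. At $\zeta'$, both $|y_j-y_l|$ and $|y_j^*-y_l|$ are at most $e_j+e_l\le2e_l$. Hence, throughout $\Delta_2$, the function $\gamma_j-y_l$ differs from its value at $\zeta'$ by at most $e_l/5$. Also $|\eta||\zeta_N-\zeta_N'|/10\le e_l/3$. Thus $|Y-y_l(\zeta)|\ge e_l(1-1/5-1/3)>0$, and $H$ has no zero on the chart.

Now let $z$ lie in the box of $\varphi$, and let $y\in[0,1]$ be at distance at least $\delta$ from the real parts of all roots. Choose a nearest root $y_j$. As 0 is a root, $\delta\le|y-\gamma_j|\le1$. So $(z,y)$ lies in the box of one of the charts above, and that chart is retained. By Fubini's theorem we lose a further measure $O(\delta)$. The number of charts is multiplied by $O(\log(1/\delta))$, and the claim follows.

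*Step 2.* A semialgebraic set with empty interior lies in the zero set of the product of the nonzero polynomials describing it. So the graph of each given $g$ lies in the zero set of a nonzero polynomial $H_g(z,y)$, and its discontinuities lie in the zero set of a nonzero polynomial $G_g(z)$. Both have bounded degree.

Apply Step 1, with $\delta/C$ for $\delta$, to the product of $\prod_jz_j(1-z_j)$ and all the $G_gH_g^\circ$. Each box lies inside the open cube or outside the closed cube, and we discard the latter ones. On a remaining chart, $g\circ\varphi$ is continuous on $I$, so it coincides there with one fixed root $y_j$. That root is either 0 or zero-free, and one more subdivision gives the factor 2.

Every construction used is first-order or takes a connected component, and the number of successive constructions is bounded. Hence the complexity bound is computable. □

Now let $N=kp$, and write a chart as $\varphi=(\varphi_1,\dots,\varphi_k)$ with $\varphi_i$ taking values in $\mathbb C^p$. Let $\Lambda_i$ be the maximum over $\bar\Delta_1$ of the moduli of the $p\times p$ minors of $D\varphi_i$. The next lemma says that a single $p$-dimensional slice spreads all $k$ nodes essentially as widely as the whole box does.

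LEMMA 6. *The Lebesgue measure of $\varphi_i(I)$ is at most $C\Lambda_i$. There is an affine map $\ell:U\to I$ such that $|\det D(\varphi_i\circ\ell)|\ge\Lambda_i/C$ on $U$ for every $i$.*

PROOF. Choose $S\subset I$ of bounded complexity which $\varphi_i$ maps bijectively onto $\varphi_i(I)$. Its dimension is at most $p$, so its $p$-dimensional Hausdorff measure is bounded [Yomdin and Comte (2004), Chapter 5]. The Jacobian of $\varphi_i$ along any $p$-plane is at most $C\Lambda_i$. The area formula gives the first claim.

If the second claim fails, there is a sequence of charts of bounded complexity for which the best constant tends to infinity. Pass to a subsequence along which the set of $i$ with $\Lambda_i>0$ is fixed. By Lemma 4 we may also assume that, for these $i$, the minors of $D\varphi_i$ divided by $\Lambda_i$ converge locally uniformly. For each such $i$ the limits are not all zero.

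Let $A$ be an $N\times p$ matrix. By the Cauchy–Binet formula, $\det(D\varphi_i(\zeta)A)/\Lambda_i$ converges locally uniformly to a holomorphic function $G_i(\zeta,A)$. This function is not identically zero, because the $p\times p$ minors of $A$ are linearly independent polynomials. Hence $\prod_iG_i\ne0$ at some real $(\zeta_0,A)$ with $\zeta_0$ interior to $I$. For a small fixed $\kappa>0$, the map $\ell(\xi)=\zeta_0+\kappa A\xi$ then works for all late terms of the sequence with one constant. This is a contradiction. □

*7.3. Proof of Theorem 1.* Take $k$ as in Section 7.1. Fix $\varepsilon\le1/3$, and put $L=\log(1/\varepsilon)$, $\gamma=\min(s,1)$ and

$$\varepsilon'=\varepsilon L^{-N/2},\qquad\nu=k+\big\lceil\varepsilon^{-4-2(d+q)/\gamma}\big\rceil,\qquad\delta=\nu^{-k}/4.$$

*Step 1: choice of $M$.* For each type, regard the coefficients of the basic stencil as functions of the nodes $(u_1,\dots,u_k)\in(0,1)^N$. Set them to zero where no such stencil exists. These functions are semialgebraic. They do not involve $\alpha$, and their complexity is bounded independently of $T$. Apply Lemma 5 to them and to the distances $|x_i-x_j|$, $0\le i,j\le k$. We obtain $O(L^N)$ charts.

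Since $T\ne0$, every stencil has a nonzero coefficient. Each type therefore exists either throughout a box or nowhere on it. Call a chart together with a type existing on its box a *pair*. There are $O(L^N)$ pairs. For a pair, let $W_i$ and $\bar b$ be the suprema of $|w_i|$ and $b$ over the box. On the box,

$$|w_i|\ge W_i/2,\qquad b\ge2^{-s-1}\bar b.\tag{8}$$

Move the nodes along $\varphi\circ\ell$, with $\ell$ from Lemma 6, and use the basic coefficients. The complexity of this map has a computable bound, independent of $\varepsilon$, $\alpha$ and $T$. We take this bound as $M$. By (6) and Lemma 6, each pair satisfies

$$t:=\Omega(\varepsilon')\le\bar b+C\varepsilon'\max_iW_i/\Lambda_i^{1/2},\tag{9}$$

where the right side may be infinite. By Lemma 2, $t>0$. The type consisting of the components of the $D^\beta P_0(x_0)$ has $w=0$, so $t<\infty$.

*Step 2: an envelope for the signal.* Consider a pair with $\bar b<t/2$. By (9) we can choose an index $i$ with

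$$W_i>0,\qquad t^2\Lambda_i/W_i^2\le C\varepsilon'^2.$$

Define $\sigma\ge0$ on $U$ by

$$\sigma^2=\sum(t/W_i)^2\,1_{\varphi_i(I)},$$

the sum being over these pairs, each with its chosen index. By Lemma 6,

$$\int_U\sigma^2\le CL^N\varepsilon'^2=C\varepsilon^2.\tag{10}$$

Take any basic stencil whose tuple of nodes lies in one of the boxes, and consider the corresponding pair. If $\bar b\ge t/2$, then $b\ge2^{-s-2}t$ by (8). Otherwise $|w_i|\sigma(u_i)\ge t/2$ for the chosen index. In both cases

$$b+\sum_i|w_i|\sigma(u_i)\ge2^{-s-2}t.\tag{11}$$

*Step 3: a finite set of nodes.* Let $E$ consist of $\nu$ independent uniform points of $U$. They are almost surely distinct. With probability at least $1-\nu^k\delta=3/4$, every ordered $k$-tuple of distinct points of $E$ lies in a box. By (10) and Markov's inequality, with probability at least $3/4$,

$$\nu^{-1}\sum_{u\in E}\sigma(u)^2\le C\varepsilon^2.\tag{12}$$

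Next, partition a cube containing the range of $(x,v)$ into $O(\varepsilon^{-2(d+q)/\gamma})$ cells of diameter at most $\varepsilon^{2/\gamma}$. On each cell $\langle v,f(x)\rangle^2$ is at most $C\|f\|_s^2$ and oscillates by at most $C\varepsilon^2\|f\|_s^2$. The $\ell_1$ distance between the true and empirical cell probabilities has mean at most $(\#\text{cells}/\nu)^{1/2}\le C\varepsilon^2$. Hence, with probability at least $3/4$,

$$\|Kf\|_2^2\le\nu^{-1}\sum_{u\in E}(Kf)(u)^2+C\varepsilon^2\|f\|_s^2\quad\text{for all }f.\tag{13}$$

Fix a set $E$ for which all three events occur.

*Step 4: conclusion.* By (11) and Lemma 3, there is $f$ with $\|f\|_s\le C$, $T(f)=2^{-s-2}t$ and $|Kf|\le C\sigma$ on $E$. By (12) and (13), $\|Kf\|_2\le C\varepsilon$. A constant multiple of $f$ is thus feasible in the definition of $\omega(\varepsilon)$, and so $\omega(\varepsilon)\ge\Omega(\varepsilon')/C$. Lemma 2 supplies the other inequality. □
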